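\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cis}{cis}
\DeclareMathOperator{\unwrap}{unwrap}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Distributed Optimization with Private Costs and Private Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private distributed optimization, $N$ agents minimize a sum of cost functions over a subset of $\R^n$ while an adversary records all their messages. The usual guarantee hides an agent's cost function but treats the network as public. We require that the agent's links be hidden too, which rules out forwarding messages, and we ask what accuracy remains possible on networks of degree at most $\Delta$. Under pure $\eps$-differential privacy, the agents cannot benefit from the size of the network. For small $\eps$ and $N\ge C\Delta^5$, every algorithm has squared error $\Omega(\min\{1,n/(\Delta\eps^2)\})$, whatever the topology and the number of rounds. One round attains this bound on good expanders. Under concentrated differential privacy, the links can be hidden almost for free. We give a leaderless algorithm for strongly convex Lipschitz costs with error $\tilde O(n/(N\eps^2))$, which is the optimal rate for public networks. It works on rapidly mixing time-varying networks of degree $\mathrm{poly}(n,\log N)/\eps^2$. For well-conditioned costs, the degree needed is $\tilde\Theta(n/\eps^2)$. A variant solves the rendezvous problem on proximity networks.
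\end{abstract}

\section{Introduction}

Huang, Mitra and Vaidya~\cite{HMV} introduced the private distributed optimization problem (PDOP). A group of $N$ agents minimizes $\sum_i f_i$ by broadcasting to neighbors, and the record of all broadcasts must be differentially private with respect to each $f_i$. In their motivating example, the agents choose a meeting point without disclosing their addresses. They gave an iterative algorithm and asked for lower bounds on the cost of privacy. One of their reasons for avoiding a leader was that the network topology may itself be sensitive.

Their guarantee, however, compares only instances with the same network, and later work keeps this convention (see, e.g., \cite{NTC,WN,MQL}). This leaves out a real risk: the list of agents within radio range of a person says roughly where that person lives. It also makes the topology irrelevant to the best possible accuracy. On a connected public network, every message can be flooded at no cost in privacy. PDOP is then a problem of local privacy, and the optimal squared error for rendezvous in the unit ball of $\R^n$ has order $\min\{1,n/(N\eps^2)\}$ for small $\eps$~\cite{DJW,DR}.

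In this paper, we protect an agent's cost function together with all of its links. The adversary must then be unable to tell whether anyone hears a given agent. So the messages of that agent cannot be flooded or routed to a leader, and it is not clear that information can travel more than a few hops. We show that the answer depends on the notion of privacy. Let $\Delta$ bound the degrees, and let $\tau$ be the mixing time of the network, which is $O(\log N)$ for expanders.

\begin{enumerate}[(I)]
\item Under \emph{pure} privacy, the notion used in~\cite{HMV}, every algorithm has error $\Omega(\min\{1,n/(\Delta\eps^2)\})$, for small $\eps$ and $N\ge C\Delta^5$ (Theorem~\ref{thm:pure}). This is the rate for $\Delta$ agents instead of $N$. The bound allows arbitrary messages, memory, identifiers and numbers of rounds, and it is tight.
\item Under \emph{concentrated} privacy, the error is $\tilde O(\tau^2n/(N\eps^2))$ for the whole class of cost functions in~\cite{HMV}, and with high probability all agents output the same point (Theorem~\ref{thm:acc}). Degree $\tilde O(\tau^3n^3/\eps^2)$ suffices, and $\tilde O(\tau^3n/\eps^2)$ suffices for well-conditioned costs. With degree below $n/\eps^2$, constant error is unavoidable (Theorem~\ref{thm:conc}).
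\item Planar proximity networks mix slowly. Even so, under concentrated privacy they allow rendezvous with error $\tilde O(1/(N\eps^2))$ at degree $O(\log^2N/\eps^2)$ (Theorem~\ref{thm:prox}).
\end{enumerate}
Thus, for fixed $n$ and small fixed $\eps$, there are networks of polylogarithmic degree on which the optimal error is $1/\mathrm{polylog}\,N$ under pure privacy and $\tilde\Theta(1/N)$ under concentrated privacy.

The reason for the gap is as follows. Pure privacy bounds the sum of the influences that a message has on its $\Delta$ listeners. We deduce that the message streams in a typical neighborhood stay nearly independent forever. Concentrated privacy bounds only the sum of the squared influences, which leaves room for amplification. Our algorithm stores the quantity being averaged as an angle, and it alternates noisy averaging with doubling of that angle. Each doubling exposes one more binary digit to every agent, although each message is almost entirely noise.

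The closest earlier work is the local node privacy of Raskhodnikova, Smith, Wagaman and Zavyalov~\cite{RSWZ}. There the graph is the data, and every node reports to a server. They exploit the same contrast between $L^1$ and $L^2$ influence to separate pure from approximate privacy for noninteractive algorithms. Our Lemma~\ref{lem:loud} rests on an interactive form of their $L^1$ bound. Here there is no server, and the secret links are the only means of communication. In control, topology has been protected in linear consensus by adding noise~\cite{KCG} and by feedback that prevents identification~\cite{LHHD}. Topology-hiding computation~\cite{MOR} hides the graph from corrupted participants, whereas our adversary is computationally unbounded and sees every message. We know of no earlier upper or lower bound for optimization that hides both the cost and the links of an agent from this adversary.

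We borrow several tools. Reading an angle from its doublings is the classical step of Kitaev's phase estimation~\cite{Kit}. Kashin representations were used for averaging in~\cite{FGV}, and distance to instability comes from~\cite{DL}. That cutting-plane methods need only directional control of the noise is used in~\cite{MOSZ}. Our lower bound adapts the relative entropy method for mean-field limits~\cite{JW}.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O,\tilde\Theta$ hides powers of $\log N$. We write $\|\cdot\|$ for the Euclidean norm and $\cis x=\cos x+\sqrt{-1}\sin x$. The map $\Pi_B$ projects $\mathbb C$ onto the disc of radius $B$. A \emph{standard} complex Gaussian $w$ has independent $N(0,1)$ real and imaginary parts, so $\Pr(|w|>s)=e^{-s^2/2}$. A real variable $Z$ is \emph{$v$-subgaussian} if $\E e^{\lambda Z}\le e^{v\lambda^2/2}$ for all real $\lambda$. Relative entropy and R\'enyi divergence are $D$ and $D_\alpha$. We use the following known facts.

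\begin{enumerate}[(F1)]
\item Suppose that two processes draw each term, given the past, from Gaussians with the same covariance $\sigma_t^2I$, and with means at distance at most $\lambda_t$. Their laws have $D_\alpha\le\frac\alpha2\sum_t\lambda_t^2/\sigma_t^2$ \cite{BS}.
\item A centered $L$-Lipschitz function of independent standard Gaussians is $L^2$-subgaussian. A centered function $Z$ of independent variables with bounded differences $c_j$ satisfies $\Pr(|Z|>s)\le2e^{-2s^2/v}$ for any $v\ge\sum_jc_j^2$ \cite{BLM}. Integration then gives $\E e^{Z^2/v}\le3$.
\item For bounded $\phi$, we have $\E_P\phi\le D(P\|Q)+\log\E_Qe^\phi$. If $Q$ is a product measure and each coordinate lies in at most $r$ of the sets $V_k$, then the marginals satisfy $\sum_kD(P_{V_k}\|Q_{V_k})\le rD(P\|Q)$ \cite{BLM,MT}.
\item There is an absolute constant $\kappa_0$ and, for each $n$, an $n\times2n$ matrix $U$ with orthonormal rows, such that each point of the unit ball equals $\kappa_0n^{-1/2}Uv$ for some $v\in[-1,1]^{2n}$ \cite{LV}.
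\item A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume~\cite{Gr}.
\end{enumerate}

Given $z^1,\dots,z^K\in\mathbb C$, set $\phi_0=0$, and let $\phi_k$ be the real number nearest to $\phi_{k-1}$ with $2^{k-1}\phi_k\equiv\arg z^k\pmod{2\pi}$. Ties and $\arg0$ are resolved in any fixed way. Define $\unwrap(z^1,\dots,z^K)=\phi_K$, which lies in $[-2\pi,2\pi]$.

\begin{prop}\label{prop:unwrap}
Suppose that $|\theta_1|\le2$, that $|\theta_{k+1}-\theta_k|\le2^{-k}$, and that each $\arg z^k$ is within $1/2$ of $2^{k-1}\theta_k$ modulo $2\pi$. Then $2^{K-1}\phi_K$ is the representative of $\arg z^K$ within $1/2$ of $2^{K-1}\theta_K$.
\end{prop}
\noindent The proof is in the appendix.

\section{The Optimization Problem with Private Links}

An \emph{instance} consists of cost functions $f_1,\dots,f_N$ on a public domain $\X\subseteq\R^n$, and a network. Only agent $i$ knows $f_i$. The goal is to find the minimizer $x^*$ of $F=\frac1N\sum_if_i$ over $\X$.

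\begin{example}[Rendezvous]\label{ex:rv}
Agent $i$ has an address $a_i\in\X$ and the cost $f_i(x)=\|x-a_i\|^2$. Then $x^*$ is the mean address $\bar a$. Unless stated otherwise, $\X$ is the unit ball.
\end{example}

\subsection{Cost Functions and Networks}

Our assumption on the costs is that of~\cite{HMV}.

\begin{assumption}\label{ass:cost}
The set $\X$ is compact and convex. Each $f_i$ is differentiable and $C_3$-strongly convex, with $\|\nabla f_i\|\le C_2$ on $\X$.
\end{assumption}

A \emph{network} is a sequence of directed graphs on $[N]$ without loops, whose in-degrees and out-degrees are at most a public bound $\Delta<N$. It is \emph{static} if the graphs are all equal. We write $S_i(t)$ for the set of agents that $i$ hears in round $t$. Let $A_t$ be the stochastic matrix with $a_{ij}(t)=1/\Delta$ for $j\in S_i(t)$, with $a_{ii}(t)=1-|S_i(t)|/\Delta$, and with all other entries zero.

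\begin{definition}[Mixing]
A network is \emph{$\tau$-mixing} if each $A_t$ is doubly stochastic, and each product $\Phi=A_{t+\tau}\cdots A_{t+1}$ satisfies $\sum_j|\Phi_{ij}-1/N|\le1/N$ for all $i$.
\end{definition}

If the $A_t$ are doubly stochastic with second singular value at most $\beta<1$, one can take $\tau=\lceil3\log N/(2\log(1/\beta))\rceil$.

\subsection{Distributed Algorithms}

In each of finitely many synchronous rounds, every agent broadcasts one message from a standard Borel space. The law of the message may depend on public coins, the agent's identifier and cost, and all that it has sent and heard in earlier rounds, including the identifiers of the senders. This covers agents with persistent private coins, since such coins can be resampled given the agent's history. At the end, agent $i$ draws an output $x_i$ in the same way and does not broadcast it.

The \emph{observation} consists of the public coins and all broadcasts, labeled by sender and round. Our lower bounds do not depend on the number of rounds, so they also hold at every finite time for algorithms that run forever.

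\subsection{Accuracy and Differential Privacy}

\begin{definition}[Accuracy]
The \emph{error} of an algorithm on an instance is $d=\frac1N\sum_i\E\|x_i-x^*\|^2$.
\end{definition}
When the agents agree, this is the accuracy measure of~\cite{HMV}.

\begin{definition}[Adjacency]
Two instances are \emph{adjacent} if, for some agent $j$, they differ only in $f_j$ and in links to or from $j$, in any number of rounds.
\end{definition}

\begin{definition}[Privacy]
Let $P,P'$ range over the laws of the observation on adjacent instances. An algorithm has \emph{pure $\eps$-privacy} if always $P\le e^\eps P'$. It has \emph{concentrated $\eps$-privacy} if always $D_\alpha(P\|P')\le\alpha\eps^2/2$ for all $\alpha>1$.
\end{definition}

The second notion is $(\eps^2/2)$-zCDP. It follows from the first, and it implies $(\eps^2/2+\eps\sqrt{2\log(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$ \cite{BS}. We assume $\eps\le1$ throughout. Privacy is required on all networks within the degree bound, including directed and disconnected ones. Mixing is assumed only for accuracy.

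\section{An Algorithm with Concentrated Privacy}

\subsection{Algorithm Description}

We first show how to answer $R$ adaptive averaging queries. In each of $R$ \emph{calls}, agent $i$ has an \emph{intended vector} in $[-1,1]^m$, which is a function of its cost and its earlier answers. Every agent should learn the average of these vectors. We assume that
\begin{equation}\label{eq:degree}
\Delta\ge C_0\,\frac{mR^2\tau^3\log^3N}{\eps^2}
\end{equation}
for a large absolute constant $C_0$. In particular, $N$ is large. The parameters are
\[
K=\lceil12\log_2N\rceil,\qquad \ell=5\sqrt{\log N},\qquad \sigma^2=256\,mR\tau/\eps^2,
\]
\[
\sigma_k^2=\min\{2^k,K\}\,\sigma^2,\qquad B_k=2\ell\sigma_k\qquad(0\le k\le K).
\]
Note that $\sum_k\sigma_k^{-2}\le4\sigma^{-2}$. Define maps from $\mathbb C$ to the unit disc by
\[
g_0(z)=\cis(\Re z),\qquad g_k(z)=\min\{2|z|,1\}\cis(2\arg z)\quad(k\ge1).
\]
Differentiation, in polar coordinates for $k\ge1$, shows that they are $4$-Lipschitz.

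A call runs Algorithm~\ref{alg:avg} on the $m$ coordinates in parallel. Each pass through the outer loop is a \emph{stage}. The final rounding is to a grid of mesh $1/N$, with a fresh, uniformly random public shift for each call and coordinate.

\begin{algorithm}[h]
\caption{One coordinate of one call, at agent $i$}\label{alg:avg}
\begin{algorithmic}[1]
\STATE $s_i\gets$ the submitted value, in $[-1,1]$
\FOR{$k=0,\dots,K$}
\STATE $z_i\gets0$
\FOR{each of the next $\tau$ rounds $t$}
\STATE Broadcast $y_i=\Pi_2(s_i)+\sigma_kw_i$, with $w_i$ a fresh standard complex Gaussian
\STATE $u_i\gets\Delta^{-1}\sum_{j\in S_i(t)}\Pi_{B_k}(y_j)$
\STATE $s_i\gets a_{ii}(t)s_i+u_i$; \quad $z_i\gets a_{ii}(t)z_i+u_i$
\ENDFOR
\STATE $z_i^k\gets z_i$; \quad $s_i\gets g_k(z_i^k)$
\ENDFOR
\RETURN $\unwrap(z_i^1,\dots,z_i^K)$, rounded to the grid
\end{algorithmic}
\end{algorithm}

Two features serve privacy on networks that mix badly. First, $z_i$ restarts from zero, so $z_i^k$ depends only on what is heard during stage $k$. Without this, repeated doubling would magnify the trace of an old link.

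Second, the answers are discontinuous in what the agent hears, so the agent damps its next submission when it is near a discontinuity. Its \emph{record} is the list of all its values $z_i^k$ from earlier calls. Let $\rho$ be the distance, in the maximum norm, from this record to the set of records that yield a different list of answers. In the first call, $\rho=\infty$. The agent submits its intended vector multiplied by $\min\{1,100\rho\}$.

\subsection{Differential Privacy}

\begin{lemma}\label{lem:taper}
For a fixed cost and fixed public coins, each submitted value is a $200$-Lipschitz function of the record in the maximum norm.
\end{lemma}
\begin{proof}
Take two records at distance $\lambda$. If they yield the same answers, the intended vectors agree and the values of $\rho$ differ by at most $\lambda$. Otherwise both values of $\rho$ are at most $\lambda$, so both submitted values have modulus at most $100\lambda$.
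\end{proof}

\begin{theorem}\label{thm:dp}
Under~\eqref{eq:degree}, the $R$ calls together have concentrated $\eps$-privacy.
\end{theorem}
\begin{proof}
Fix two instances that are adjacent at $j$, the public coins, and a common sequence of broadcasts. These determine all internal variables in both instances. We mark those of the second instance with a prime. By (F1), it suffices to bound by $\eps^2$ the sum, over all broadcast coordinates, of the worst-case value of $|\Pi_2(s_i)-\Pi_2(s_i')|^2/\sigma_k^2$. Agent $j$ contributes at most
\[
16\,mR\tau\sum_k\sigma_k^{-2}\le\eps^2/4.
\]

Now let $i\ne j$. During stage $k$, the variables $s_i,z_i$ stay in the disc of radius $B_k$, because the updates are convex combinations. If $S_i(t)=S_i'(t)$, the update does not increase $|s_i-s_i'|$. If $S_i'(t)=S_i(t)\cup\{j\}\ne S_i(t)$, the new difference is
\[
a_{ii}(t)(s_i'-s_i)+\big(\Pi_{B_k}(y_j)-s_i'\big)/\Delta,
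\]
so its modulus grows by at most $2B_K/\Delta$. The same holds with the instances exchanged, and for $z_i$.

In a given stage, let $c_i$ count the rounds with $S_i(t)\ne S_i'(t)$. At most $2\Delta$ agents $i\neq j$ are affected in each round, so $\sum_{i\ne j}c_i^2\le2\Delta\tau^2$. Let $\Lambda_i$ be the maximum of $2B_Kc_i/\Delta$ over all $R(K+1)$ stages. Then
\[
\sum_{i\ne j}\Lambda_i^2\le8B_K^2R(K+1)\tau^2/\Delta.
\]
Since $z_i$ restarts from zero, the two versions of each $z_i^k$ differ by at most $\Lambda_i$. By Lemma~\ref{lem:taper} and the Lipschitz bound on $g_k$, each stage starts with $|s_i-s_i'|\le200\Lambda_i$. Hence $|s_i-s_i'|\le201\Lambda_i$ at all times. The agents other than $j$ therefore contribute at most
\[
mR\tau\cdot\frac4{\sigma^2}\cdot201^2\sum_{i\ne j}\Lambda_i^2\le\frac{CmR^2\tau^3\ell^2K^2}{\Delta}\le\frac{\eps^2}2.\qedhere
\]
\end{proof}

\subsection{Convergence}

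The noise seen by one agent has variance of order $1/\Delta$. The next theorem shows that the agents nevertheless reach a common answer whose noise has variance of order $1/N$.

\begin{theorem}\label{thm:con}
Assume~\eqref{eq:degree} and a $\tau$-mixing network. There are random vectors $Z_1,\dots,Z_R\in\R^m$ with the following properties.
\begin{enumerate}[(i)]
\item Given the history before call $r$, the coordinates of $Z_r$ are independent and $\big(CmR\tau^2/(N\eps^2)\big)$-subgaussian.
\item With probability at least $1-N^{-9}$, in every call $r$ all agents obtain the same answer. In each coordinate, it is within $C/N$ of the average intended vector plus $Z_r$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{One stage.} Fix a call, a coordinate and a stage $k$, and number its rounds $1,\dots,\tau$. Let $\mu_k$ be the average of the values $s_i$ at the start of the stage. Let $A_t^\circ$ be $A_t$ with its diagonal set to zero, and put
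\[
\xi(t)=\sigma_k\sum_{t'\le t}A_t\cdots A_{t'+1}A_{t'}^\circ\,w(t').
\]
As long as the projections are inactive, $s(t)=A_t\cdots A_1s(0)+\xi(t)$. Each matrix product in the sum has entries in $[0,1/\Delta]$, and has row and column sums at most $1$. So $\xi_i(t)$ is a standard complex Gaussian scaled by at most $\sigma_k\sqrt{\tau/\Delta}\le1/(100\ell)$. Also, the linear map $w\mapsto\xi(\tau)$ has norm at most $\sigma_k\sqrt\tau$.

Let $\mathcal E$ be the event that $|w_i(t)|\le\ell$ and $|\xi_i(t)|\le0.01$ throughout all calls. By~\eqref{eq:degree} these are at most $N^2$ conditions, so $\Pr(\mathcal E)\ge1-N^{-10}$. On $\mathcal E$, the projections are inactive, by induction on the round. We have $z_i^k=s_i(\tau)-s_i(0)\prod_ta_{ii}(t)$, and $\prod_ta_{ii}(t)\le(A_\tau\cdots A_1)_{ii}\le2/N$. Writing $\xi_i=\xi_i(\tau)$, we obtain on $\mathcal E$ that
\begin{equation}\label{eq:read}
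|z_i^k-\mu_k-\xi_i|\le3/N.
\end{equation}

\emph{The angle.} Since $\mu_{k+1}$ is the average of the $g_k(z_i^k)$, inequality~\eqref{eq:read} gives $|\mu_{k+1}-g_k(\mu_k)|\le0.05$ on $\mathcal E$. By induction, $|g_k(\mu_k)|=1$ and $|\mu_{k+1}|\ge0.95$. Thus $e_k=\arg(\mu_{k+1}/g_k(\mu_k))$ satisfies $|e_k|\le0.06$. Define
\[
\theta_k=\mu_0+\sum_{l<k}2^{-l}e_l,\qquad\text{so that}\qquad\arg\mu_k\equiv2^{k-1}\theta_k\quad(1\le k\le K).
\]

\emph{The drift of the angle.} When $|g_k(\mu_k)|=1$, put
\[
\Gamma_k=\frac1N\sum_i\frac{g_k(\mu_k+\xi_i)}{g_k(\mu_k)}.
\]
Let $\tilde e_k=\arg\Gamma_k$ if $|g_k(\mu_k)|=1$ and $\max_i|\xi_i|\le0.01$, and let $\tilde e_k=0$ otherwise. On $\mathcal E$, we have $|e_k-\tilde e_k|\le C/N$ by~\eqref{eq:read}.

Condition on a history before stage $k$ with $|g_k(\mu_k)|=1$. For $k\ge1$, reflect every $w_i(t)$ of the stage in the line $\R\mu_k$. For $k=0$, negate every $w_i(t)$. This preserves the law of the noise and each $|\xi_i|$, and it conjugates $\Gamma_k$. So $\tilde e_k$ and $\Im\Gamma_k$ are symmetric. Moreover, $\Im\Gamma_k$ is $4\sigma_k\sqrt{\tau/N}$-Lipschitz in $w$. Whenever $\tilde e_k\ne0$ we have $|\Gamma_k-1|\le0.04$, so $|\tilde e_k|\le2|\Im\Gamma_k|$. By (F2),
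\[
\E e^{\lambda\tilde e_k}=\E\cosh(\lambda\tilde e_k)\le\E\cosh(2\lambda\Im\Gamma_k)\le e^{32\lambda^2\sigma_k^2\tau/N}.
\]
Since $\sigma_k^2\le2^k\sigma^2$, the sum $\sum_{k<K}2^{-k}\tilde e_k$ is $(128\sigma^2\tau/N)$-subgaussian. We take it as the corresponding coordinate of $Z_r$. Within a call the coordinates evolve separately with independent noise, which proves (i).

\emph{Agreement.} The number $\theta_K$ is independent of the shift used to round its call and coordinate. It lies within $2^{-K}$ of a rounding boundary with probability at most $2N^{-11}$. There are $mR\le N$ roundings. So with probability at least $1-N^{-9}$, the event $\mathcal E$ holds and no $\theta_K$ is that close to a boundary.

In that case, by Proposition~\ref{prop:unwrap}, any list with $|z^k-\mu_k|\le0.03$ for all $k$ unwraps to within $2^{-K}$ of $\theta_K$, and so it yields the rounding of $\theta_K$. By~\eqref{eq:read}, this covers the list of every agent and every list within $0.01$ of it. Hence all answers agree, and $\rho\ge0.01$ always. The submitted vectors are then the intended ones, and (ii) follows from the definition of $\theta_K$.
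\end{proof}

\subsection{Accuracy}

\begin{theorem}\label{thm:acc}
In each case below, there is an algorithm with concentrated $\eps$-privacy that has the stated error on every $\tau$-mixing network. On such a network, all agents output the same point with probability at least $1-N^{-9}$.
\begin{enumerate}[(i)]
\item For rendezvous, if $\Delta\ge Cn\tau^3\log^3N/\eps^2$, then
\[d\le C\,\frac{\tau^2n}{N\eps^2}.\]
\item Under Assumption~\ref{ass:cost}, if $\Delta\ge Cn^3\tau^3\log^5N/\eps^2$, then
\[d\le C\,\frac{C_2^2}{C_3^2}\cdot\frac{\tau^2n\log^2N}{N\eps^2}.\]
\item If the gradients are also $\kappa C_3$-Lipschitz, then $\Delta\ge C\kappa^2n\tau^3\log^5N/\eps^2$ suffices for $\kappa$ times the bound in (ii).
\end{enumerate}
\end{theorem}
\begin{proof}
We average vectors of the unit ball by encoding them as in (F4), with $m=2n$, and applying $\kappa_0n^{-1/2}U$ to the answer. Privacy follows from Theorem~\ref{thm:dp} and agreement from Theorem~\ref{thm:con}. Outputs lie in $\X$, which will have diameter at most $2$, so events of probability $O(N^{-9})$ do not affect the bounds.

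For (i), average the addresses with $R=1$ and project onto $\X$. By Theorem~\ref{thm:con}, the error is at most $\frac Cn\E\|Z_1\|^2+CN^{-2}\le C\tau^2n/(N\eps^2)$.

For (ii) and (iii), rescale so that $C_2=C_3=1$. Strong monotonicity of the gradients then gives $\operatorname{diam}\X\le2$. By passing to its affine hull, we may assume that $\X$ has an interior. In call $r$, the agents average their gradients at a point $p_r$ computed from the earlier answers, and they obtain a vector $G_r$. Answers lie in $[-7,7]^m$, so $\|G_r\|\le L$ for an absolute constant $L\ge1$. Put
\[
\eta^2=CR\tau^2\log N/(N\eps^2)\ge1/N.
\]
For any unit vector $u$ determined before call $r$, Theorem~\ref{thm:con} and $\|U^Tu\|=1$ give
\begin{equation}\label{eq:dir}
|\langle G_r-\nabla F(p_r),u\rangle|\le\eta,
\end{equation}
outside the failure event of that theorem and an event of probability $N^{-10}$. We use~\eqref{eq:dir} at most $nR\le N$ times.

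For (ii), take $R=\lceil Cn\log N\rceil$ and $\X_1=\X$. Let $p_r$ be the centroid of $\X_r$, and let $\X_{r+1}=\{x\in\X_r:\langle G_r,p_r-x\rangle\ge0\}$. Output the lexicographically first point of
\[
Y=\big\{x\in\X:\ \langle G_r,p_r-x\rangle\ge\tfrac12\|p_r-x\|^2-\tfrac12\eta^2\ \text{ for all }r\big\},
\]
or of $\X$ if $Y$ is empty. Strong convexity and optimality give $\langle\nabla F(p_r),p_r-x^*\rangle\ge\|p_r-x^*\|^2$. Together with~\eqref{eq:dir} in the direction $p_r-x^*$, this shows that $x^*\in Y$.

It remains to show that $\operatorname{diam}Y\le4\eta$. Suppose that $x,x'\in Y$ are farther apart, so that $\eta<1/2$. Their midpoint $x''$ satisfies
\[
\langle G_r,p_r-x''\rangle\ge\tfrac18\|x-x'\|^2-\tfrac12\eta^2>\eta^2\qquad\text{for all }r.
\]
So no $G_r$ vanishes, and $\X_{R+1}$ contains $x''+\frac{\eta^2}{2L}(\X-x'')$. Comparing volumes with (F5) gives $(2LN)^{-n}\le(1-1/e)^R$, which contradicts the choice of $R$.

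For (iii), take $R=\lceil\kappa\log N\rceil$, start from a fixed $p_1\in\X$, and let $p_{r+1}$ be the projection of $p_r-G_r/\kappa$ onto $\X$. The exact projected gradient step fixes $x^*$ and contracts distances by $1-1/\kappa$. By~\eqref{eq:dir} in the coordinate directions, $\|G_r-\nabla F(p_r)\|\le\sqrt n\,\eta$. So the output $p_{R+1}$ is within $2/N+\sqrt n\,\eta$ of $x^*$.
\end{proof}

\subsection{Proximity Networks}

Consider rendezvous in $\X=[0,1]^2$. Divide $\X$ into $M\ge2$ square cells, numbered so that consecutive cells share a side. For $0<\gamma\le1$, call a static instance \emph{$\gamma$-dense} if each cell holds at least $\gamma\Delta$ addresses and agents in consecutive cells hear each other. Any further links are allowed within the degree bound. Such a network may have a mixing time polynomial in $N$. However, each agent can use its own secret address to decide when to speak.

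\begin{theorem}\label{thm:prox}
If $\Delta\ge C\log^2N/(\gamma\eps)^2$, there is a rendezvous algorithm with concentrated $\eps$-privacy among all static instances, whose error on every $\gamma$-dense instance is at most $C\log^2N/(\gamma^3N\eps^2)$.
\end{theorem}

The proof is in the appendix. For example, let the addresses be uniformly random, and let agents hear each other within a radius $r\le1$. Take cells of side between $r/6$ and $r/3$, and $\Delta=\Theta(Nr^2)$. Then with high probability the theorem applies with constant $\gamma$ as soon as $r\ge C\log N/(\eps\sqrt N)$.

\section{Lower Bounds}

Both lower bounds already hold for rendezvous. Below, $\eps_0>0$ is a small absolute constant.

\subsection{Pure Privacy}

\begin{theorem}\label{thm:pure}
Let $\eps\le\eps_0$ and $N\ge C\Delta^5$. For every algorithm with pure $\eps$-privacy and every static network, there are a relabeling of the network and a choice of addresses for which
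\[
d\ge c\min\Big\{1,\frac n{\Delta\eps^2}\Big\}.
\]
\end{theorem}

We use only static networks and addresses $b/\sqrt n$ with $b\in\{\pm1\}^n$. There are finitely many such instances, so pure privacy among them holds for almost every value of the public coins. We fix such a value and bound the error on average over a random relabeling and random addresses. Integration over the coins then gives the theorem.

Let $y_k$ now denote the entire stream of messages of agent $k$. Call an agent \emph{idle} if it hears nobody and has a fixed default address. Let $\nu_k$ be the law of $y_k$ when $k$ is idle, and let $\nu=\bigotimes_k\nu_k$.

We say that a nonnegative function $h(y_k\mid y_S)$ is \emph{causal} if the following holds for every $t\ge0$. Its conditional expectation $h^{(t)}$ over $y_k\sim\nu_k$, given the first $t$ messages of $k$, depends on $y_S$ only through the rounds before $t$, and $h^{(0)}=1$. Averages of causal functions are causal. A product of causal functions, one for each agent, has $\nu$-integral $1$. To see this, integrate out the rounds from last to first.

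\begin{lemma}\label{lem:factor}
There are causal functions $h_k(y_k\mid b,S,y_S)\in[e^{-\eps},e^\eps]$ such that, on each static instance, the observation has $\nu$-density $\prod_kh_k(y_k\mid b_k,S_k,y_{S_k})$. The marginal law of each $y_k$ is at most $e^\eps\nu_k$.
\end{lemma}
\noindent The proof is in the appendix.

For $k\notin S$, $|S|\le\Delta$ and $j\in S$, define
\[
J_{k,S,j,b}=\log\frac{h_k(y_k\mid b,S,y_S)}{h_k(y_k\mid b,S\setminus j,y_{S\setminus j})}.
\]
Call $y_j$ \emph{loud} for $(k,S)$ if $\esssup|J_{k,S,j,b}|>2\eps/\Delta$ for some $b$, where the supremum is over $y_k$ and $y_{S\setminus j}$. For a static network, let
\[
\pi_k=\sum_{j\in S_k}\nu_j\{y_j\text{ is loud for }(k,S_k)\}.
\]

\begin{lemma}\label{lem:loud}
Under a uniformly random relabeling of any static network, the expectation of $\frac1N\sum_k\pi_k$ is at most $1/\Delta$.
\end{lemma}
\begin{proof}
Fix $j$. Call $\{k\}\cup(S\setminus j)$ the \emph{support} of a pair $(k,S)$ with $j\in S$. Take $\Delta$ such pairs $(k_r,S^r)$ with disjoint supports, and give the agents $k_r$ any addresses. Consider the instance in which each $k_r$ hears $S^r$ and all other agents are idle. It obeys the degree bound. Deleting the links out of $j$ gives an adjacent instance. By Lemma~\ref{lem:factor}, the corresponding log-ratios satisfy $|\sum_rJ_r|\le\eps$ almost everywhere.

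For fixed $y_j$, the $J_r$ depend on disjoint sets of independent variables. So for almost every $y_j$,
\[
\sum_r\esssup J_r\le\eps\qquad\text{and}\qquad\sum_r\esssup(-J_r)\le\eps.
\]
All these terms are nonnegative, since each $J_r$ is a log-ratio of probability densities. Hence $\sum_r\esssup|J_r|\le2\eps$. As the addresses were arbitrary, almost no $y_j$ is loud for all $\Delta$ pairs.

Given $y_j$, choose a maximal family of pairs with disjoint supports for which it is loud. The union $W$ of these supports has fewer than $\Delta^2$ elements, and it meets the support of every pair for which $y_j$ is loud. Now fix a link of the given network, and condition on its sender receiving the label $j$. The support of the listener's pair consists of at most $\Delta$ labels, each uniform on $[N]\setminus j$. It meets $W$ with probability at most $\Delta^3/(N-1)$. There are at most $N\Delta$ links, so the expectation is at most $\Delta^4/(N-1)\le1/\Delta$.
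\end{proof}

We now choose the addresses. Fix $\delta\in(0,1)$ and draw $\omega$ uniformly from $\{\pm1\}^n$. Given $\omega$, draw all coordinates of all the $b_k$ independently, with $\E b_k=\delta\omega$. Fix a static network. Let $h_k^\omega(y_k\mid y_{S_k})$ be the average of $h_k$ over this law of $b_k$, and let $h_k^0$ be the average over uniform $b_k$. Given $\omega$, the law $P^\omega$ of the observation has density $\prod_kh_k^\omega$.

We compare $P^\omega$ with a product law $Q=\bigotimes_kQ_k$, in which each agent responds to independent copies of its neighbors. The $\nu_k$-densities $q_k$ of its factors are defined by
\begin{equation}\label{eq:mf}
q_k(y_k)=\int h_k^0(y_k\mid y_{S_k})\,dQ_{S_k}.
\end{equation}
By causality, these equations determine the laws of the first $t$ messages from those of the first $t-1$. So they have a solution, and $q_k\in[e^{-\eps},e^\eps]$. Put
\[
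V_k=\{k\}\cup S_k,\qquad H_k=\E_\omega D(P^\omega_{V_k}\|Q_{V_k}).
\]
The next lemma is the main step. Its bound does not involve the number of rounds.

\begin{lemma}\label{lem:entropy}
$\displaystyle\frac1N\sum_kH_k\le C\eps^2\Big(1+\Delta\delta^2+\frac\Delta N\sum_k\pi_k\Big).$
\end{lemma}
\begin{proof}
Let $H=\E_\omega D(P^\omega\|Q)$, which is finite. Replacing the factor $h_k^\omega$ by $q_k$ leaves a product of causal functions. Thus $r=q_k/h_k^\omega$ has mean $1$ under $P^\omega$. Since $r-1-\log r\le(r-1)^2/r$,
\begin{equation}\label{eq:quad}
H=\sum_k\E\log\frac{h_k^\omega}{q_k}\le e^{2\eps}\sum_k\E(h_k^\omega-q_k)^2.
\end{equation}
Here and below, $\E$ is over $\omega$ and $y\sim P^\omega$. Let $q_k^\omega=\int h_k^\omega\,dQ_{S_k}$. We bound $q_k^\omega-q_k$ and $h_k^\omega-q_k^\omega$ separately. All these densities take values in one interval of length at most $3\eps$.

\emph{The effect of the address.} Fix $y_k$, and let $\psi(b)=\int h_k(y_k\mid b,S_k,y_{S_k})\,dQ_{S_k}$. In terms of its Fourier coefficients on the cube,
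\[
q_k^\omega-q_k=\sum_{\emptyset\ne I\subseteq[n]}\delta^{|I|}\hat\psi(I)\prod_{l\in I}\omega_l.
\]
By Parseval's identity, the mean square of this over $\omega$ is at most $9\eps^2\delta^2$. For every $\omega$, the law of $y_k$ is at most $e^\eps\nu_k$. Therefore
\begin{equation}\label{eq:addr}
\E(q_k^\omega-q_k)^2\le C\eps^2\delta^2.
\end{equation}

\emph{The effect of the neighbors.} Let $\G$ be the set of $y_{S_k}$ with no coordinate loud for $(k,S_k)$. It is a product set, and its complement has probability at most $e^\eps\pi_k$ under both $Q$ and $P^\omega$. If $Q(\G)=0$, inequality~\eqref{eq:nbr} below is trivial, so assume otherwise. For fixed $\omega$ and $y_k$, put
\[
Z=h_k^\omega-\E_{Q_{S_k}}[h_k^\omega\mid\G].
\]
For each $j\in S_k$, almost everywhere on $\G$, the function $h_k^\omega$ is within $2\eps e^\eps/\Delta$ of a function that does not depend on $y_j$. That function is the corresponding average of $h_k(y_k\mid b,S_k\setminus j,y_{S_k\setminus j})$. So $Z$ has bounded differences $5\eps/\Delta$ under the product law $Q_{S_k}(\cdot\mid\G)$. With $v=25\eps^2/\Delta$, (F2) gives $\E_Q\exp(1_\G Z^2/v)\le3$. By (F3),
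\[
\E[1_\G Z^2]\le v(H_k+\log3).
\]
The conditional mean in the definition of $Z$ differs from $q_k^\omega$ by at most $3\eps\,Q(\G^c)$. Outside $\G$, we use $|h_k^\omega-q_k^\omega|\le3\eps$. Altogether,
\begin{equation}\label{eq:nbr}
\E(h_k^\omega-q_k^\omega)^2\le C\eps^2\Big(\frac{H_k+1}\Delta+\pi_k\Big).
\end{equation}

\emph{Combining the bounds.} Each agent lies in at most $\Delta+1$ of the sets $V_k$. So $\sum_kH_k\le2\Delta H$ by (F3). Now \eqref{eq:quad}--\eqref{eq:nbr} give
\[
\sum_kH_k\le2\Delta H\le C\eps^2\Big(\sum_kH_k+N+N\Delta\delta^2+\Delta\sum_k\pi_k\Big).
\]
For small $\eps_0$ we have $C\eps^2\le1/2$, and the first term on the right can be moved to the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The output $x_k$ is a randomized function of $(b_k,y_{V_k})$. Consider the auxiliary law in which $b_k$ and $y\sim P^\omega$ are independent given $\omega$, and $x_k$ is drawn by the same rule. The true law has density $h_k/h_k^\omega\ge e^{-2\eps}$ with respect to it. Under the auxiliary law, comparison with the product of the uniform law and $Q_{V_k}$ gives
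\[
I_k:=I(\omega;b_k,y_{V_k})\le n\delta^2+H_k.
\]
The coordinates of $\omega$ are independent, so $\sum_lI(\omega_l;b_k,y_{V_k})\le I_k$. Pinsker's inequality then gives $\E\|\E[\omega\mid b_k,y_{V_k}]\|^2\le2I_k$. Hence every estimate of $\omega$ has mean squared error at least $n-2I_k$ under the auxiliary law. Under the true law, therefore,
\[
\E\|x_k-\delta\omega/\sqrt n\|^2\ge e^{-2\eps}\delta^2(1-2I_k/n).
\]

Take $\delta^2=c_1\min\{1,n/(\Delta\eps^2)\}$. By Lemmas~\ref{lem:loud} and~\ref{lem:entropy}, the average of $I_k$ over agents and relabelings is at most $n\delta^2+C\eps^2(2+\Delta\delta^2)$. This is at most $n/4$ if $c_1$ and $\eps_0$ are small. Finally, $\E\|\bar a-\delta\omega/\sqrt n\|^2\le1/N$. So the average error is at least $e^{-2\eps}\delta^2/4-1/N$. Since $\delta^2\ge c_1/\Delta$ and $N\ge C\Delta^5$, this is at least $\delta^2/10$.
\end{proof}

\subsection{Concentrated Privacy}

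\begin{theorem}\label{thm:conc}
Let $\eps\le\eps_0$ and $N\ge C$. For every algorithm with concentrated $\eps$-privacy and every static network, there are addresses for which
\[
d\ge c\Big(\min\Big\{1,\frac n{N\eps^2}\Big\}+e^{-(\Delta+1)\eps^2/n}\Big).
\]
\end{theorem}

The proof is in the appendix. The first term comes from Duchi and Rogers~\cite{DR}. The second shows that a polynomially small error requires $\Delta=\Omega(n\log N/\eps^2)$. When $\tau$ is polylogarithmic and $\kappa$ is constant, the degree conditions in Theorem~\ref{thm:acc}(i) and (iii) are thus optimal up to powers of $\log N$.

\subsection{Discussion}

\begin{example}
Take a $\Delta$-regular graph whose matrix $A$ has second singular value $O(\Delta^{-1/2})$, such as a non-bipartite Ramanujan graph. For large $\Delta$, it has $\tau=O(\log N/\log\Delta)$.

Let each agent broadcast one unbiased, purely $\eps$-private report of its address with second moment $O(n/\eps^2)$, as in~\cite{DJW}. Let it output the average of the reports it hears, projected onto $\X$. The broadcasts do not depend on the links, and the error is $O(n/(\Delta\eps^2)+1/\Delta)$. So Theorem~\ref{thm:pure} is tight, and on these graphs further rounds can improve the worst-case error only by a constant factor.

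Now fix $n$ and $\eps\le\eps_0$. For $\Delta\asymp\log^7N$, the optimal error is $\Theta(1/\log^7N)$ under pure privacy and $\tilde\Theta(1/N)$ under concentrated privacy. For $\Delta\asymp N^{1/6}$, the two errors are $\Theta(N^{-1/6})$ and $\Theta(1/N)$. In the latter case, hiding the links under concentrated privacy costs only a constant factor.
\end{example}

\section{Conclusion}

We extended PDOP so that the links of an agent are protected along with its cost function. With pure privacy and small $\eps$, an agent in a sparse network can do no better than the rate for a group the size of its neighborhood. With concentrated privacy, rapidly mixing networks recover the optimal accuracy for public networks up to logarithmic factors, and so do planar proximity networks for rendezvous.

Several questions remain open. We have not determined the best dependence on $\tau$, or whether degree $\tilde O(n/\eps^2)$ suffices without smoothness. Theorem~\ref{thm:pure} needs small $\eps$ and $N\ge C\Delta^5$. Its proof also uses privacy on directed, disconnected networks, and we do not know whether it holds when privacy is required only among connected undirected ones.

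\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:unwrap}]
Let $\phi_k^*$ be the number within $2^{-k}$ of $\theta_k$ with $2^{k-1}\phi_k^*\equiv\arg z^k$. Since $|\phi_1^*|\le2.5<\pi$, we have $\phi_1=\phi_1^*$. Next, $|\phi_{k+1}^*-\phi_k^*|\le2.5\cdot2^{-k}$, while the candidates for $\phi_{k+1}$ are $2\pi\cdot2^{-k}$ apart. So $\phi_k=\phi_k^*$ implies $\phi_{k+1}=\phi_{k+1}^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
\emph{The algorithm.} Keep $K$ and $\ell$ as before, and now let $\sigma^2=CK/\eps^2$ and $B=2\ell\sigma$. The two coordinates of the address are handled in parallel, and we describe one of them.

Follow the walk $1,\dots,M,\dots,1,\dots,M$ through the cells. In round $t\le3M-3$, the agents in the $t$-th cell of the walk are \emph{speakers}, and those in the next cell are \emph{listeners}. A speaker $i$ holds an estimate $u_i$ of a running total, with $u_i=0$ in round $1$. Its signal has components numbered $0,\dots,K$:
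\[
\big(\alpha_i,\ \cis(2^{1-K}u_i),\ \dots,\ \cis(u_i/2),\ \cis(u_i)\big).
\]
Here $\alpha_i$ is its address coordinate if $t\le M$, and is zero otherwise. All other agents have signal zero. Every agent broadcasts its signal, adding $\sigma$ times a fresh standard complex Gaussian to each component. A listener $i$ computes $z=\Delta^{-1}\sum_{j\in S_i}\Pi_B(y_j)$ componentwise, and sets
\[
u_i=\Re z^0+2^{K-1}\unwrap(z^1,\dots,z^K).
\]
At the end, each agent outputs $\Delta u_i/N$ for its last $u_i$, projected onto $[0,1]$.

One modification is needed. Call $z$ \emph{regular} if, for some real $T$ with $|T|\le2^K$, each $z^k$ with $k\ge1$ has modulus at least $\gamma/2$ and argument within $1/4$ of $2^{k-K}T$. Suppose that $z,z'$ are regular and $\|z-z'\|_\infty\le\gamma/10$. Their arguments differ by less than $1/4$, so Proposition~\ref{prop:unwrap} applies to both with $\theta_k=2^{1-K}T$ and the same $T$. Their values of $u_i$ thus differ by at most $C\|z-z'\|_\infty/\gamma$. The signal is bounded, so each of its components is $(C/\gamma)$-Lipschitz on the whole set of regular $z$. Extend the real and imaginary parts to Lipschitz functions of all $z$, and project onto the unit disc. The agents use these extensions as their signals.

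\emph{Privacy.} Let two static instances be adjacent at $j$. Agent $j$ has a nonzero signal in at most three rounds of each, so it contributes at most $CK/\sigma^2\le\eps^2/2$ to the sum in (F1). At most $2\Delta$ other agents have different sets $S_i$. Each speaks at most three times, and its $z$ changes by at most $B/\Delta$ in each component. Together they contribute at most
\[
C\Delta K\Big(\frac B{\gamma\Delta\sigma}\Big)^2\le\frac{CK\ell^2}{\gamma^2\Delta}\le\frac{\eps^2}2.
\]

\emph{Accuracy.} Let $\xi_i^k=\sigma\Delta^{-1}\sum_{j\in S_i}w_j^k$, and put $\lambda=\ell\sigma/\sqrt\Delta\le\gamma/100$. Call a round \emph{good} if all $|w_j^k|\le\ell$ and all $|\xi_i^k|\le\lambda$. With probability at least $1-N^{-8}$, all rounds are good. In a good round $\Pi_B$ is inactive.

We claim that, while the rounds are good, there are numbers $T_t$ such that the speakers of round $t$ satisfy
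\[
|u_j-T_t|\le0.1\qquad\text{and}\qquad\arg\sum_j\cis(u_j)\equiv T_t.
\]
Take $T_1=0$. Given the claim for $t$, every listener obtains $z^k=m^k+\xi_i^k$, where $m^k$ is the sum of the speakers' signals divided by $\Delta$. For $k\ge1$, we have $|m^k|\ge0.99\gamma$, and $\arg m^k$ is within $0.1$ of $2^{k-K}T_t$. The recursion below keeps $|T_t|\le2N$. So $z$ is regular, and by Proposition~\ref{prop:unwrap},
\[
u_i=T_t+m^0+\zeta_i,\qquad\zeta_i=\Re\xi_i^0+\arg(1+\xi_i^K/m^K),\qquad|\zeta_i|\le3\lambda/\gamma\le0.03.
\]
The claim for $t+1$ holds with $T_{t+1}=T_t+m^0+e_t$, where $e_t=\arg\sum_i\cis(\zeta_i)$ and the sum is over the listeners. Note that $|e_t|\le3\lambda/\gamma$.

Negate the noise of round $t$ in component $0$, and reflect it in the line $\R m^K$ in component $K$. This preserves its law and the goodness of the round, and it negates $e_t$. Setting $e_t=0$ from the first bad round on, we obtain martingale differences. The terms $m^0$ of the first $M$ rounds add up to $N\bar a/\Delta$, and every agent listens for the last time in round $M$ or later. Since $M\le N/(\gamma\Delta)$,
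\[
d\le C\,\frac{\Delta^2}{N^2}\cdot\frac{M\lambda^2}{\gamma^2}+CN^{-8}\le\frac{C\ell^2\sigma^2}{\gamma^3N}\le\frac{C\log^2N}{\gamma^3N\eps^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Consider the instance in which $k$ has address $b/\sqrt n$ and hears $S$, and all other agents are idle. It is adjacent to the instance in which all agents are idle, whose law is $\nu$. So its first $t$ rounds have a $\nu$-density $h_k^{(t)}\in[e^{-\eps},e^\eps]$.

Only the rule of agent $k$ differs between the two instances. Hence, for $\nu$-almost every history, $h_k^{(t)}/h_k^{(t-1)}$ is the density of its round-$t$ message law relative to its idle round-$t$ law. This ratio depends only on the first $t$ messages of $k$ and the first $t-1$ messages of $S$. So the final density $h_k$ is causal.

In any static instance, the messages of a round are independent given the past and follow these same laws. Induction on the round gives absolute continuity with respect to $\nu$ and the product formula. Finally, making $k$ idle yields an adjacent instance in which $y_k\sim\nu_k$. This gives the bound on the marginal.
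\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
It suffices to prove each term separately. Give $\lfloor N/2\rfloor$ agents the address $0$, and let $k$ be any one of them. Its output is a randomized function of $y_{V_k}$ and the public coins. The target $\bar a$ is a known multiple, between $1/2$ and $1$, of the mean address of the other $N'=\lceil N/2\rceil$ agents.

For the first term we use \cite[Corollary~3]{DR}, which states the following. Let $N'$ parties hold independent samples from a Bernoulli product law on $\{0,1\}^n$. Suppose that changing one sample changes the law of their fully interactive transcript by at most $\eps^2$ in relative entropy. Then every estimate of the mean from the transcript has worst-case mean squared error at least $cn\min\{1,n/(N'\eps^2)\}$. We use these samples, divided by $\sqrt n$, as addresses, and we form the estimate from $x_k$ for a uniformly random $k$ as above. The mean address differs from its expectation by $O(1/N)$ in mean square. This is negligible when $\eps\le\eps_0$ and $N\ge C$.

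For the second term, give the $N'$ agents one common address $a$, uniform in the unit ball. Let $P$ be the law of the observation given $a$, and let $P^{W}$ be the law when the agents in $W$ are made idle. Given the past, the messages of a round are independent. So the chain rule gives
\[
D(P\|P^{V_k})=\sum_{j\in V_k}D(P\|P^{\{j\}})\le(\Delta+1)\eps^2/2.
\]
Under $P^{V_k}$, the joint law of $y_{V_k}$ and the coins does not depend on $a$. Hence $I(a;x_k)\le(\Delta+1)\eps^2/2$. The ball contains a cube of side $2/\sqrt n$, so $a$ has differential entropy at least $n\log(2/\sqrt n)$. Gaussians maximize entropy for a given second moment. Therefore any estimate $\hat a$ computed from $x_k$ satisfies
\[
\E\|\hat a-a\|^2\ge\frac n{2\pi e}\cdot\frac4n\,e^{-2I(a;x_k)/n}\ge c\,e^{-(\Delta+1)\eps^2/n}.\qedhere
\]
\end{proof}

\end{document}
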